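\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hG}{\widehat G}
\newcommand{\hA}{\widehat A}
\newcommand{\hD}{\widehat D}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Learning of Mixed Membership Communities\\ in Social Tagging Networks without Pure Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social tagging network, or folksonomy, is a hypergraph of (user, tag, resource) triples. Anandkumar and Sedghi introduced a mixed membership model for such networks and showed how to learn it when a fraction of the resources are pure. We give a polynomial-time method that needs no pure nodes. With $n$ nodes of each type, its error bound is smaller than theirs by a factor of order at least $\sqrt n$. For a fixed number of well-separated communities it needs $O(n\log n)$ hyperedges, in place of about $n^2$. The error bound has two terms, and we prove lower bounds showing that both are necessary.
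\end{abstract}

\section{Introduction}

In a social tagging system, users attach keywords to resources such as photographs, songs or web pages. Each act of tagging involves three nodes, so the data form a tripartite hypergraph, called a folksonomy. Communities in such data overlap, because a user can have several interests and a resource several subjects. The data are also very sparse: almost none of the possible triples occur.

\citet{AS15} proposed the \emph{mixed membership stochastic folksonomy} (MMSF) as a model for these networks. Their learning method has two stages. A rank test finds the \emph{pure} resources, which lie in a single community, and a tensor of $3$-star counts centered at those resources is then decomposed. Their guarantee leaves three questions open. Are pure nodes needed? How sparse can the hypergraph be? What is the smallest possible error?

In this paper we address all three. The hypergraph carries two kinds of information, of different strengths. Counts of (user, resource) and (tag, resource) pairs determine the memberships accurately, but only up to a change of basis. The three-way interaction is weaker, but it is needed only to find that basis, which has about $k^2$ parameters when there are $k$ communities. Each task contributes one term to the error.

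\subsection{Summary of Results}

Let there be $n$ nodes of each type. Let $p$ and $q<p$ be the connectivities within and across communities. Following \citet{AS15}, we measure the error $\epsilon_\pi$ as the largest $\ell_2$ error in the vector of membership weights of a community. In this summary the membership distribution is well conditioned; the theorems allow any condition number. When a fraction $\rho$ of the resources is pure, their main theorem gives
\[
\epsilon_\pi=\tilde O\Big(\frac{\sqrt k\,p}{\sqrt\rho\,(p-q)^2}\Big).
\]
With no assumption on pure nodes, we obtain (Theorem~\ref{thm:upper})
\begin{equation}\label{eq:intro}
\epsilon_\pi=O\Big(\frac{\sqrt k}{\sqrt n\,(p-q)}+\frac{k^{3/2}\,q\,\sqrt{\log k}}{n\,(p-q)^2}\Big).
\end{equation}
This holds with probability $1-(2k)^{-10}$, and with probability $1-n^{-10}$ if $\log k$ is replaced by $\log n$. It covers users, tags and resources together. We also bound the error at each individual node.

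Our requirements are weaker as well. For fixed $k$ and $q/p$, the earlier result needs $p=\tilde\Omega(n^{-1/2})$, which means about $n^2$ hyperedges. We need $p=\Omega(\sqrt{\log n}/n)$, which means logarithmic average degree. For constant $p$ and $q$, the earlier result needs $n=\tilde\Omega(k^3)$, and we need $n=\tilde\Omega(k^{5/3})$. This is also below the requirement $n=\tilde\Omega(k^2)$ of the tensor method for graphs \citep{AGHK14}.

We then prove lower bounds for all estimators (Theorem~\ref{thm:lower}). Under our assumptions, if $k\ge3$, $p\le0.9$ and $n(p-q)\ge k^{3/2}$, the first term of \eqref{eq:intro} is optimal up to a constant and the second up to the factor $\sqrt{\log k}$. In the parameter range of \citet{AS15} the first term dominates, and it remains necessary when half of the nodes are pure. This determines the minimax error in their setting up to a constant.

\subsection{Related Work}

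The mixed membership blockmodel for graphs is due to \citet{ABFX08}. For Dirichlet memberships it can be learned by tensor methods \citep{AGHK14}, and \citet{HS17} treat bounded degrees. Other guarantees rest on pure nodes \citep{MSC21,JKL24} or on memberships that are sufficiently spread out in the simplex \citep{HF19}. \citet{JK17} prove a lower bound for graphs that is analogous to our first one. We need no geometric condition of this kind. That the MMSF is identifiable without one is essentially the classical uniqueness of the CP decomposition \citep{Kru77}. Our contribution is the rate, and an efficient method that attains it.

For hypergraphs with disjoint communities, see \citet{KSX19} and \citet{PZ21}. The closest later work on overlapping communities is that of \citet{AZ22}, who prove per-node error bounds in a tensor mixed membership blockmodel. Their core tensor is more general than ours. They require pure nodes in every mode, and their noise level is a sub-Gaussian norm. Even if that norm is replaced by the standard deviation, their signal condition asks for order $n^{3/2}\log n$ hyperedges in the MMSF with fixed $k$ and $q/p$. The same exponent appears in efficient CP tensor completion \citep{CLPC22}. \citet{PA26} obtain upper and lower bounds for mixed memberships in multilayer graphs, again with pure nodes. \citet{ZZ26} determine the minimax Frobenius risk for the \emph{mean} of a sparse Bernoulli tensor of low CP rank. Above rank one, their estimator uses exponentially many test directions. \citet{TCKTZ26} study the corresponding problem for multiview probability tensors. We know of no earlier improvement of the guarantee of \citet{AS15}, and of no earlier lower bound for the MMSF.

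Several steps of our method are borrowed. \citet{YX22} sum out one mode of a tensor to complete it from $n^{1+c}$ entries, for any $c>0$. Compressing and symmetrizing a third moment by means of pair moments is standard for multi-view models \citep{AGHKT14}. We partition the nodes to gain independence as in \citet{AGHK14}, and we initialize by Gaussian contractions as in \citet{MSS16}. Two further steps give the sharp rate. We bound the error of the whole factor matrix in spectral norm, where a column-by-column bound would lose $\sqrt k$. We also estimate the mean memberships through differences in which the largest errors cancel.

\section{Mixed Membership Model for Folksonomies}\label{sec:model}

\paragraph{Setup: }We recall the model of \citet{AS15}. There are sets $U,T,R$ of users, tags and resources, each of size $n$, and $k\ge2$ communities. Each node $v$ independently draws a probability vector $\pi_v\in\R^k$ from an unknown distribution. We allow a different distribution for each of the three types. The matrix $\Pi\in\R^{k\times3n}$ has columns $\pi_v$, its $j$th row is $\Pi^j$, and $\Pi_S$ is its restriction to a set $S$ of nodes.

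Independently for each triple $(u,t,r)$, the three nodes draw communities $i\sim\pi_u$, $i'\sim\pi_t$ and $j\sim\pi_r$. The hyperedge is then present with probability $P_{ij}\tilde P_{i'j}$. As in the theorems of \citet{AS15}, the connectivity matrices are known and homogeneous:
\[
P=\tilde P=\delta I+q\one\one^\top,\qquad \delta:=p-q,\qquad 0\le q<p\le1 .
\]
Let $F$ be the matrix with row $(q\one+\delta\pi_v)^\top$ for a user or tag $v$, and row $\pi_r^\top$ for a resource $r$. Given $\Pi$, the adjacency tensor $\hG\in\{0,1\}^{U\times T\times R}$ has independent entries with means
\begin{equation}\label{eq:mean}
G_{utr}=\sum_{j=1}^kF_{uj}F_{tj}F_{rj}
=q^2+q\delta\big(\langle\pi_u,\pi_r\rangle+\langle\pi_t,\pi_r\rangle\big)+\delta^2\sum_{j=1}^k\pi_u(j)\pi_t(j)\pi_r(j).
\end{equation}
A common rotation of all membership vectors changes only the last term. This is the origin of the second term in \eqref{eq:intro}. We write $b:=q+\delta/k$ for the average connectivity.

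\section{Proposed Method}\label{sec:method}

\paragraph{Notation: }We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. The entrywise product is $*$, and the Khatri--Rao (columnwise Kronecker) product is $\odot$. Powers and reciprocals of vectors are entrywise. For a tensor $\cT$, put
\[
\cT(X,Y,Z)_{ijl}=\sum_{u,t,r}\cT_{utr}X_{ui}Y_{tj}Z_{rl}.
\]
A vector argument removes the corresponding mode. An argument indexed by a subset of the nodes is extended by zeros.

\paragraph{Partition: }Split $U=U_0\cup U_1$ and $T=T_0\cup T_1$ into halves, up to rounding. We call these four sets and $R$ \emph{blocks}. For a block $S$ of users or tags, and for $R$, define
\[
L_S=\frac1\delta\sqrt{\frac k{|S|}}\Big(I-\frac qb\,\frac{\one\one^\top}{|S|}\Big),\quad a_S=\frac{\one}{b|S|},
\qquad L_R=\sqrt{\frac kn}\,I,\quad a_R=\frac kn\one .
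\]
These are indexed by the nodes of the block. The matrix $L_S$ removes the background connectivity $q$, and $a_S$ averages over $S$. The subscripts $1,2,3$ stand for the blocks $U_0,T_0,R$, whose sizes are $n_1,n_2,n_3$.

\paragraph{Subspaces from pair counts: }Let $\hQ_1,\hQ_2,\hQ_3$ contain the top $k$ left singular vectors of
\begin{equation}\label{eq:pairs}
\hG(L_{U_0},a_{T_1},L_R),\qquad \hG(a_{U_1},L_{T_0},L_R),\qquad \hG(L_{U_1},a_{T_1},L_R)^\top,
\end{equation}
respectively. To prevent any node from receiving a large weight, let $Q_i$ solve the convex program
\begin{equation}\label{eq:flat}
\text{minimize }\|Q\|_{2,\infty}\quad\text{subject to }\|Q-\hQ_i\|\le1/4 .
\end{equation}
A feasible point within a factor two of the optimum is enough. Put $V_i=L_iQ_i$ and $s_i=\sqrt{k/n_i}\,Q_i^\top\one$.

\paragraph{Compressed moments: }The hyperedges in $U_0\times T_0\times R$ have not yet been used. From them we form three $k\times k$ matrices and three vectors:
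\begin{equation}\label{eq:moments}
\begin{aligned}
M_{12}&=\hG(V_1,V_2,a_3), & M_{13}&=\hG(V_1,a_2,V_3), & M_{23}&=\hG(a_1,V_2,V_3),\\
d_1&=s_1-\hG(V_1,a_2,a_3), & d_2&=s_2-\hG(a_1,V_2,a_3), & d_3&=s_3-\hG(a_1,a_2,V_3).
\end{aligned}
\end{equation}
We also form a bilinear map $\cB:\R^k\times\R^k\to\R^k$,
\begin{equation}\label{eq:B}
\cB(x,y)=\hG\big(V_1M_{13}^{-\top}x,\;V_2M_{23}^{-\top}y,\;V_3\big).
\end{equation}

\paragraph{Tensor decomposition: }In an unknown basis, $\cB$ is close to the entrywise product. The basis vectors are therefore close to solutions of $\cB(x,x)=x$. Procedure~\ref{alg:tensor} in Appendix~\ref{app:tensor} finds these $k$ solutions by Newton's method and returns them as the columns of a matrix $\hA$.

\paragraph{Reconstruction: }The mean membership in a block is not exactly uniform, and at our accuracy this has to be corrected. Compute
\begin{equation}\label{eq:mu}
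y=\hA^\top\big(M_{13}^{-1}d_1-M_{23}^{-1}d_2\big),\quad z=\one+\hA^{-1}d_3,\quad
\hat\mu_1=\sqrt{\frac{y^2}4+\frac1z}+\frac y2,\quad \hat\mu_2=\hat\mu_1-y .
\end{equation}
With $\hD_i=\Diag(\hat\mu_i)$, the estimates for all $r\in R$, $u\in U$ and $t\in T$ are
\begin{equation}\label{eq:est}
\begin{aligned}
\hat\pi_r&=(\hD_1\hD_2)^{-1}\hA^\top M_{13}^{-1}\,\hG(V_1,a_2,e_r),\\
\hat\pi_u&=\delta^{-1}\big[\hD_1\hA^{-1}\big(\hG(e_u,a_2,V_3)-qs_3\big)-q(\one-1/\hat\mu_2)\big],\\
\hat\pi_t&=\delta^{-1}\big[\hD_2\hA^{-1}\big(\hG(a_1,e_t,V_3)-qs_3\big)-q(\one-1/\hat\mu_1)\big].
\end{aligned}
\end{equation}
Algorithm~\ref{alg:main} collects the steps, each of which takes time polynomial in $n$. If a step is undefined, the output is arbitrary.

\begin{algorithm}[h]
\caption{$\hPi\leftarrow$ LearnFolksonomy$(\hG,k,p,q)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Split $U$ and $T$ into halves. Compute $Q_1,Q_2,Q_3$ from \eqref{eq:pairs} and \eqref{eq:flat}.
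\STATE Compute the compressed moments \eqref{eq:moments} and \eqref{eq:B}.
\STATE $\hA\leftarrow$ FindBasis$(\cB,M_{12},M_{13},M_{23})$.
\STATE Compute $\hat\mu_1,\hat\mu_2$ from \eqref{eq:mu}. Return the estimates \eqref{eq:est}.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Learning Algorithm}

\paragraph{Notation: }The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. A tilde also hides powers of $\log n$.

\subsection{Assumptions}\label{sec:assume}

Like \citet{AS15}, we take communities of equal expected size, so that $\E[\pi]=\one/k$ for each type. The matrix $\E[\pi\pi^\top]$ is then nonnegative with row sums $1/k$, so its norm is $1/k$. Let $\kappa$ be the largest of its condition numbers over the three types. Thus $\E[\pi\pi^\top]\succeq I/(k\kappa)$. Nothing else is assumed about the distributions.

Fix a confidence parameter $\tau$ with $\log(2k)\le\tau\le\log n$, and let $C_0$ be a sufficiently large absolute constant.

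\paragraph{Requirement on network size: }
\begin{equation}\label{A1}\tag{A1}
n\ge C_0\,k^{3/2}\kappa^3\log n .
\end{equation}

\paragraph{Requirement for subspace estimation: }
\begin{equation}\label{A2}\tag{A2}
n\,(p-q)\ge C_0\,k\kappa\sqrt{\log n}.
\end{equation}

\paragraph{Requirement for tensor decomposition: }
\begin{equation}\label{A3}\tag{A3}
n^{3/2}(p-q)^2\ge C_0\,q\,(k\kappa)^{5/2}\sqrt\tau .
\end{equation}

\paragraph{Relation to the earlier assumptions: }\citet{AS15} use one distribution for all types, with mass $\rho$ spread evenly over the pure vectors. This forces $\E[\pi\pi^\top]\succeq(\rho/k)I$, so $\kappa\le1/\rho$. Their separation condition $\delta^2/p=\tilde\Omega(k^{3/2}\kappa/\sqrt{n\rho})$ therefore implies
\begin{equation}\label{eq:old}
\sqrt n\ \ge\ \sqrt n\,\delta\ \ge\ \sqrt n\,\delta^2/p=\tilde\Omega\big((k\kappa)^{3/2}\big).
\end{equation}
Up to the logarithmic factors that they leave unspecified, \eqref{eq:old} implies \eqref{A1}--\eqref{A3}.

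\subsection{Guarantees}

For an estimate $\hPi$, define
\[
\epsilon_\pi:=\max_{j\in[k]}\|\hPi^j-\Pi^j\|,
\]
where the rows of $\hPi$ are ordered to make this as small as possible.

\begin{theorem}[Reconstruction of communities]\label{thm:upper}
Assume \eqref{A1}--\eqref{A3}. With probability at least $1-e^{-10\tau}$, the output of Algorithm~\ref{alg:main} satisfies the following two bounds after a relabeling of the communities:
\begin{align}
\max_{j\in[k]}\|\hPi^j-\Pi^j\|&\lesssim\frac{\kappa\sqrt k}{\sqrt n\,(p-q)}+\frac{\kappa^2k^{3/2}\,q\sqrt\tau}{n\,(p-q)^2},\label{eq:row}\\
\max_{v\in U\cup T\cup R}\|\hat\pi_v-\pi_v\|&\lesssim\frac{\kappa k\sqrt{\log n}}{n\,(p-q)}+\frac{\kappa^2k^2\,q\sqrt\tau}{n^{3/2}(p-q)^2}.\label{eq:node}
\end{align}
\end{theorem}

\paragraph{Remark: }Theorem~1 of \citet{AS15} bounds $\epsilon_\pi$ by $\sqrt k\,p\kappa/(\sqrt\rho\,\delta^2)$ times logarithms. The two terms of \eqref{eq:row} are at most $n^{-1/2}$ and $k\kappa\sqrt\tau/n$ times this quantity. Under \eqref{eq:old} we have $k\kappa\lesssim n^{1/3}$, so the gain is at least of order $\sqrt n$ throughout their parameter range. By Cauchy--Schwarz, the $\ell_1$ error of each row is at most $\sqrt{3n}\,\epsilon_\pi$. This improves their Theorem~2 by a factor of order $\sqrt{n/k}$, without thresholding and without its sparsity assumption.

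\medskip
We next show that neither term can be removed. In the following theorem all three types have the same membership distribution, with mean $\one/k$.

\begin{theorem}[Lower bounds for reconstruction]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $n\ge Ck\log(2k)$ and $0\le q<p\le0.9$, and consider any estimator, which may depend on $k,p,q$.
\begin{itemize}
\item[(a)] If $k\ge2$, there is a distribution with $\kappa\le2$, and with mass $1/2$ spread evenly over the pure vectors, under which with probability at least $1/5$
\[
\epsilon_\pi\ge c\min\Big\{\frac{\sqrt k}{\sqrt n\,(p-q)},\ \frac{\sqrt n}k\Big\}.
\]
\item[(b)] If $k\ge3$, there is a distribution with $\kappa=4$ under which with probability at least $1/5$
\[
\epsilon_\pi\ge c\min\Big\{\frac{k^{3/2}\,q}{n\,(p-q)^2},\ \frac{\sqrt n}k\Big\}.
\]
\end{itemize}
\end{theorem}

\paragraph{Remark: }Consider the class $\kappa\le4$ and take $\tau=\log(2k)$. The minimum in (a) equals its first entry when $n\delta\ge k^{3/2}$, and the minimum in (b) does so under \eqref{A3}. This gives the optimality claimed in the introduction. Under \eqref{eq:old}, the second term of \eqref{eq:row} is $O(\sqrt{\tau/k})$ times the first, so the minimax error is of order exactly $\sqrt k/(\sqrt n\,\delta)$.

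\paragraph{Remark: }For fixed $k\ge3$, the second term dominates when $\delta\ll q/\sqrt n$. If $n\delta=O(1)$ or $n^{3/2}\delta^2=O(q)$, then Theorem~\ref{thm:lower} gives $\epsilon_\pi=\Omega(\sqrt n)$, which is the order achieved by ignoring the data. So for fixed $k\ge3$, condition \eqref{A3} is needed up to a constant and \eqref{A2} up to the factor $\sqrt{\log n}$.

\medskip
Theorem~\ref{thm:upper} is proved in Appendices~\ref{app:moments}--\ref{app:pert} and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\section{Overview of Proof}

\subsection{Analysis of Compressed Moments under MMSF}

For a block $S$, let $F_S$ consist of the rows of $F$ in $S$, and put $Z_S=L_SF_S$ and $\mu_S=F_S^\top a_S$. The matrix $Z_S$ is close to $\sqrt{k/|S|}\,\Pi_S^\top$, and $\mu_S$ is close to $\one$. Define
\[
A_i=Q_i^\top Z_i,\qquad W_i=V_iA_i^{-\top},\qquad D_i=\Diag(\mu_i),\qquad D=D_1D_2 .
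\]
The weights $W_i$ satisfy $F_i^\top W_i=I$. We use them to express the noise $N=\hG-G$ in the basis of the communities:
\begin{gather*}
E_{12}=N(W_1,W_2,a_3),\qquad E_{13}=N(W_1,a_2,W_3),\qquad E_{23}=N(a_1,W_2,W_3),\\
\xi_1=N(W_1,a_2,a_3),\quad \xi_2=N(a_1,W_2,a_3),\quad \xi_3=N(a_1,a_2,W_3),\quad \cE=N(W_1,W_2,W_3).
\end{gather*}

\begin{proposition}[Form of the compressed moments]\label{prop:moments}
Suppose that all inverses involved exist. For $\{i,j,l\}=\{1,2,3\}$ with $i<j$,
\[
s_l=A_l\one,\qquad M_{ij}=A_i(D_l+E_{ij})A_j^\top,\qquad d_l=A_l(\one-\mu_i*\mu_j-\xi_l).
\]
Moreover, with $J_1=(D_2+E_{13})^{-\top}$ and $J_2=(D_1+E_{23})^{-\top}$,
\begin{equation}\label{eq:circ}
x\circ y:=A_3^{-1}\cB(A_3x,A_3y)=(J_1x)*(J_2y)+\cE(J_1x,J_2y,I).
\end{equation}
\end{proposition}

Under exact moments, $x\circ y=D^{-1}(x*y)$, so the columns of $A_3D$ solve $\cB(x,x)=x$. With $\hA=A_3D$, formula \eqref{eq:mu} gives $y=\mu_1-\mu_2$ and $1/z=\mu_1*\mu_2$. Hence $\hat\mu_i=\mu_i$, and \eqref{eq:est} returns $\Pi$. Pure nodes play no part in this argument.

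\subsection{Perturbation Analysis}

The analysis uses the following scales:
\begin{gather*}
\beta=\frac\delta{kb},\qquad \omega=\sqrt{\frac{k\kappa}n},\qquad \gamma=\sqrt{\frac{k\log n}n},\qquad \lambda=\frac{\omega^2}\delta,\qquad \eta=\lambda+\frac{\kappa^2k^2q\sqrt\tau}{n^{3/2}\delta^2},\\
\epsilon_0=\sqrt\tau\,\omega\lambda,\qquad \epsilon=\epsilon_0\Big(\kappa+\frac{q\sqrt{k\kappa}}\delta\Big),\qquad \nu=\frac{\kappa\epsilon_0}\beta .
\end{gather*}
The right side of \eqref{eq:row} is $\eta\sqrt{n/k}$. Note that $1/\beta=1+kq/\delta\ge1$. Assumptions \eqref{A1} and \eqref{A2} say that $\sqrt k\,\kappa^3\gamma^2$ and $\lambda\sqrt{\log n}$ are at most $1/C_0$. Together with \eqref{A3}, they give
\begin{equation}\label{eq:scales}
\begin{gathered}
nb=\frac\kappa{\beta\lambda}\ge\sqrt{\log n},\qquad \omega\sqrt{\log n}\le1,\qquad \epsilon_0\le\sqrt\kappa\,\gamma\lambda\le\frac\lambda\kappa,\\
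\epsilon_0\le\epsilon\le\min(\nu,\eta),\qquad \max(\nu,\eta)\le2/C_0 .
\end{gathered}
\end{equation}
Implied constants never depend on $C_0$, which is chosen last. Under \eqref{A1}--\eqref{A3}, Lemmas~\ref{lem:subspace}--\ref{lem:means} hold together with probability at least $1-e^{-10\tau}$.

\begin{lemma}[Subspace estimation]\label{lem:subspace}
We have $\|\mu_i-\one\|_\infty\lesssim\beta\gamma$ for $i=1,2$, and $\|\mu_3-\one\|_\infty\lesssim\gamma$. The matrices $A_i$ are invertible. Each $W\in\{\delta W_1,\delta W_2,W_3\}$ satisfies $\|W\|\lesssim\omega$ and $\|W\|_{2,\infty}\lesssim\omega^2$.
\end{lemma}

A rough estimate of the subspaces is enough, because Proposition~\ref{prop:moments} is exact for any $Q_i$. An error in $Q_i$ increases the variance and causes no bias.

For a $k\times k\times k$ tensor, let $\|\cT\|$ be the largest spectral norm of its three $k\times k^2$ unfoldings. Let $\Lambda$ be the $k\times k$ matrix with columns $\cE(e_j,e_j,I)$. Put $g_1=1/\mu_2-\mu_3$ and $g_2=1/\mu_1-\mu_3$.

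\begin{lemma}[Perturbation of the compressed moments]\label{lem:noise}
The following bounds hold.
\begin{itemize}
\item[(a)] $\|E_{13}\|,\|E_{23}\|\lesssim\epsilon_0$, $\ \|E_{12}\|\lesssim\nu$, and $\|\xi_i\|_\infty\lesssim\epsilon_0$ for $i=1,2,3$.
\item[(b)] $\|E_{i3}\,g_i\|_\infty\lesssim\epsilon_0(1+\sqrt{k\beta}\,\gamma)$ for $i=1,2$.
\item[(c)] $\|\cE\|\lesssim\nu$ and $\|\Lambda\|\lesssim\epsilon$.
\end{itemize}
\end{lemma}

The noise at individual nodes is described by the $k\times n$ matrices $H_R=N(W_1,a_2,I)$, $H_U=\delta^{-1}N(I,a_2,W_3)^\top$ and $H_T=\delta^{-1}N(a_1,I,W_3)^\top$.

\begin{lemma}[Perturbation at the nodes]\label{lem:nodes}
Each $H\in\{H_R,H_U,H_T\}$ has rows of norm $O(\lambda\sqrt{n/k})$, columns of norm $O(\lambda\sqrt{\log n})$, and $\|H\|\lesssim\sqrt{n/k}$.
\end{lemma}

\subsection{Analysis of the Tensor Step and Reconstruction}

\begin{lemma}[Recovery of the basis]\label{lem:tensor}
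After reordering its columns, $\hA=A_3X$, where $X=D+\Delta$ and $\|\Delta\|\lesssim\epsilon$.
\end{lemma}

The norm $\nu$ of the whole noise tensor can be $\sqrt k$ times larger than $\epsilon$. To first order, however, the solutions of $x\circ x=x$ depend on $\cE$ only through $\Lambda$. For this reason $\nu$ has to be small but does not enter the error.

\begin{lemma}[Recovery of the block means]\label{lem:means}
For $i=1,2$, we have $\|\hat\mu_i-\mu_i\|_\infty\lesssim\min(1,\beta\sqrt k)\,\eta$.
\end{lemma}

The factor $\beta\sqrt k$ matters when $p$ is close to $q$, because \eqref{eq:est} multiplies this error by $q/\delta$. We gain it because $\mu_3$ cancels in the difference that defines $y$.

\section{Conclusion}

The MMSF can be learned in polynomial time without pure nodes, at logarithmic average degree, and at the minimax rate over a range that includes the well-conditioned setting of \citet{AS15}. Some gaps remain. For growing $k$, our upper and lower bounds do not match when $n(p-q)\ll k^{3/2}$, and their second terms differ by $\sqrt{\log k}$. We have not shown that the second term is needed for $k=2$. Nor do we claim that the powers of $\kappa$, or the powers of $k$ in the assumptions, are the best possible. Unknown or inhomogeneous connectivity matrices are a natural next case.

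\appendix
\section*{Appendix}

\section{Compressed Moments under the MMSF Model}\label{app:moments}

Let $\bar\pi_S$ be the average of $\pi_v$ over a block $S$. For users and tags, the average row of $F_S$ is $b\one+\delta(\bar\pi_S-\one/k)$. Hence
\begin{equation}\label{eq:Z}
\mu_S=\one+\beta(k\bar\pi_S-\one),\qquad Z_S=\sqrt{\frac k{|S|}}\Big(\Pi_S^\top-\frac qb\,\one(\bar\pi_S-\one/k)^\top\Big).
\end{equation}
For resources, $\mu_R=k\bar\pi_R$ and $Z_R=\sqrt{k/n}\,\Pi_R^\top$.

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
In all cases $Z_S\one=\sqrt{k/|S|}\,\one$, so $s_l=A_l\one$. Let $\cI=\sum_je_j^{\otimes3}$. By \eqref{eq:mean}, for arguments indexed by $U_0,T_0,R$,
\[
G(X,Y,Z)=\cI(F_1^\top X,F_2^\top Y,F_3^\top Z).
\]
Since $L_i$ is symmetric, $F_i^\top V_i=A_i^\top$ and $F_i^\top W_i=I$. Also $F_i^\top a_i=\mu_i$. Thus, for example,
\[
\hG(W_1,a_2,W_3)=D_2+E_{13},\qquad \hG(W_1,a_2,a_3)=\mu_2*\mu_3+\xi_1 .
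\]
Substituting $V_i=W_iA_i^\top$ gives the formulas for $M_{ij}$ and $d_l$. These in turn give $V_1M_{13}^{-\top}A_3=W_1J_1$ and $V_2M_{23}^{-\top}A_3=W_2J_2$. Since $\hG(W_1,W_2,W_3)=\cI+\cE$, equation \eqref{eq:circ} follows.
\end{proof}

\section{Learning the Basis by Tensor Decomposition}\label{app:tensor}

\floatname{algorithm}{Procedure}
\begin{algorithm}[h]
\caption{$\hA\leftarrow$ FindBasis$(\cB,M_{12},M_{13},M_{23})$}\label{alg:tensor}
\begin{algorithmic}[1]
\STATE Let $\Xi$ be the positive definite square root of the symmetric part of $M_{13}^\top M_{12}^{-\top}M_{23}$.
\FOR{$\lceil C_1k^5\log n\rceil$ independent trials, with $C_1$ a large absolute constant,}
\STATE Draw a standard Gaussian $g\in\R^k$. Compute a top left singular vector of $x\mapsto\Xi^{-1}\cB(\Xi g,\Xi x)$.
\STATE For each of the two signs $v$ of this unit vector, accept $v$ if $\|\Xi^{-1}\cB(\Xi v,\Xi v)-v\|\le1/400$.
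\ENDFOR
\STATE Keep a maximal set of accepted vectors whose pairwise distances exceed $1/2$.
\STATE For each kept $v$, run $\lceil\log n\rceil$ Newton steps for the equation $\cB(x,x)-x=0$, starting at $\Xi v$.
\STATE Return the matrix $\hA$ whose columns are the results.
\end{algorithmic}
\end{algorithm}

We prove Lemma~\ref{lem:tensor}, given the conclusions of Lemmas~\ref{lem:subspace} and~\ref{lem:noise}. The only randomness here is that of the trials. Put $\theta=\nu+\gamma$, which is as small as we wish when $C_0$ is large. For matrices, $O(\cdot)$ refers to the spectral norm.

We have $\|\cI\|=1$ and $\|\cT(X,Y,Z)\|\le\|\cT\|\|X\|\|Y\|\|Z\|$. Since $J_i=I+O(\theta)$, the tensor $(\cI+\cE)(J_1,J_2,I)$ of the product $\circ$ is within $O(\theta)$ of $\cI$. In particular,
\begin{equation}\label{eq:close}
\|x\circ y-x*y\|\lesssim\theta\|x\|\|y\| .
\end{equation}

\paragraph{Whitening: }By Proposition~\ref{prop:moments},
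\[
M_{13}^\top M_{12}^{-\top}M_{23}=A_3(D_2+E_{13})^\top(D_3+E_{12})^{-\top}(D_1+E_{23})A_3^\top=A_3(I+O(\theta))A_3^\top .
\]
So $\Xi$ is well defined, and $B=A_3^{-1}\Xi$ satisfies $BB^\top=I+O(\theta)$. By the polar decomposition, $B=B_0+O(\theta)$ with $B_0$ orthogonal. Note that $\Xi^{-1}\cB(\Xi x,\Xi y)=B^{-1}(Bx\circ By)$.

\paragraph{Every accepted vector is near a basis vector: }Let $v$ be accepted and put $x=Bv$. Then $\|x\circ x-x\|\le1/300$, and so $\|x*x-x\|\le1/200$ by \eqref{eq:close}. For real $\alpha$ we have $|\alpha^2-\alpha|\ge\frac12\min(|\alpha|,|\alpha-1|)$. Thus $x$ is within $1/100$ of a vector in $\{0,1\}^k$. Since $\|x\|=1+O(\theta)$, that vector is some $e_j$.

\paragraph{Every basis vector is found: }Fix $j$ and a trial, and let $g'=B_0g$, which is standard Gaussian. After conjugation by $B_0$, the linear map in the trial becomes
\[
x\mapsto\Diag(g')x+\cT(g',x,I),
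\]
where $\cT$ does not depend on $g$ and $\|\cT\|\lesssim\theta$. Let $h=\sqrt{2\log(4k)}$. The events $g'_j\ge2h$ and $\max_{i\ne j}|g'_i|\le h$ are independent. The first has probability $\gtrsim e^{-2h^2}/h\gtrsim k^{-5}$, and the second has probability at least $1/2$.

The second summand above is a Gaussian matrix series with variance parameter at most $\|\cT\|^2$. By Proposition~\ref{prop:tropp}(b), its norm exceeds $Kh\|\cT\|$ with probability at most $2k(4k)^{-K^2}$. Take $K$ to be a large absolute constant. Then with probability $\gtrsim k^{-5}$, both events hold and this summand is $O(h\theta)$.

In that case $\Diag(g')$ has a gap of at least $h$ below its top singular value. By Proposition~\ref{prop:wedin}, one of the two signs $v$ satisfies $\|Bv-e_j\|\lesssim\theta$, and it is accepted by \eqref{eq:close}. For $C_1$ large, every $j$ is found with probability at least $1-n^{-20}$. Accepted vectors for the same $j$ are within $1/40$ of each other, and those for different $j$ are more than $1$ apart. Exactly one vector is therefore kept for each $j$.

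\paragraph{Newton steps: }Newton's method commutes with a linear change of coordinates, so we may analyze it for $f(x)=x\circ x-x$. The initial point is within $1/100$ of $e_j$ and has $\|f(x)\|\le1/300$. On the ball $\|x-e_j\|\le1/20$, \eqref{eq:close} shows that $f'(x)$ is within $1/10+O(\theta)$ of the orthogonal matrix $2e_je_j^\top-I$. Hence $\|f'(x)^{-1}\|\le2$ there.

As $f$ is quadratic, the step $w=-f'(x)^{-1}f(x)$ satisfies $f(x+w)=w\circ w$. Therefore
\[
\|f(x+w)\|\le2\|w\|^2\le8\|f(x)\|^2\le\|f(x)\|/30 .
\]
By induction, the steps have total length below $1/100$ and the final residual is at most $n^{-3}$. So, after reordering, the columns $x_j$ of $X=A_3^{-1}\hA$ satisfy
\begin{equation}\label{eq:cols}
\|x_j-e_j\|\le1/50,\qquad\|x_j\circ x_j-x_j\|\le n^{-3}.
\end{equation}

\paragraph{From columns to the spectral norm: }For $k\times k$ matrices $Y,Y'$,
\begin{equation}\label{eq:schur}
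\|Y*Y'\|\le\|Y\odot Y'\|\le\|Y\|\max_j\|Y'e_j\| .
\end{equation}
The first inequality holds because $Y*Y'$ is a submatrix of $Y\odot Y'$. For the second, the Gram matrix of $Y\odot Y'$ is $(Y^\top Y)*(Y'^\top Y')$, which is at most $\|Y\|^2\,I*(Y'^\top Y')$ by the Schur product theorem.

Write $X=D+\Delta$ and $J_iX=D_i+Y_i$. By \eqref{eq:cols}, the columns of $Y_i$ have norm at most $1/40$. Lemma~\ref{lem:noise}(a) gives $J_1=D_2^{-1}+O(\epsilon_0)$ and $J_2=D_1^{-1}+O(\epsilon_0)$. Thus
\[
Y_1=D_2^{-1}\Delta+O(\epsilon_0+\epsilon_0\|\Delta\|),\qquad Y_2=D_1^{-1}\Delta+O(\epsilon_0+\epsilon_0\|\Delta\|),
\]
and $\|Y_i\|\le2\|\Delta\|+O(\epsilon_0)$. Let $\cE_{(3)}$ be the unfolding of $\cE$ along its third mode. Since $\sqrt k\,n^{-3}\le\epsilon$, equations \eqref{eq:circ} and \eqref{eq:cols} give
\[
D+\Delta=(D_1+Y_1)*(D_2+Y_2)+\cE_{(3)}\big((D_1+Y_1)\odot(D_2+Y_2)\big)+O(\epsilon).
\]
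Let $\dg(\cdot)$ denote the diagonal part of a matrix. The first term on the right is
\[
D+2\dg(\Delta)+Y_1*Y_2+O(\epsilon_0+\epsilon_0\|\Delta\|),
\]
and $\|Y_1*Y_2\|\le\|Y_1\|/40$ by \eqref{eq:schur}. Again by \eqref{eq:schur}, the second term is $\Lambda D+O(\nu\|Y_1\|+\nu\|Y_2\|)$. Using $\|\Lambda\|\lesssim\epsilon$, we obtain
\[
\|\Delta-2\dg(\Delta)\|\le\big(1/20+O(\theta)\big)\|\Delta\|+O(\epsilon).
\]
The matrix on the left has diagonal part $-\dg(\Delta)$, so its norm is at least $\|\dg(\Delta)\|$. Hence $\|\Delta\|\le3\|\Delta-2\dg(\Delta)\|$. Rearranging gives $\|\Delta\|\lesssim\epsilon$, which proves Lemma~\ref{lem:tensor}.\qed

\section{Perturbation Analysis: Proof of Theorem~\ref{thm:upper}}\label{app:pert}

We apply the inequalities of Appendix~\ref{app:standard} at a level $\ell\in\{\tau,\log n\}$, each time with failure probability $e^{-K\ell}$ for a large absolute constant $K$. There are $O(k)$ applications at level $\tau$, in dimension at most $2k^2$, and $O(n)$ at level $\log n$, in dimension at most $2n$. Since $n\ge e^\tau\ge2k$, the total failure probability, including that of Appendix~\ref{app:tensor}, is at most $e^{-10\tau}$.

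\subsection{Concentration of Memberships and Pair Counts}

We have $\E[\pi(j)^2]\le1/k$. By Bernstein's inequality, the matrix Chernoff bound and \eqref{A1}, every block $S$ satisfies
\begin{equation}\label{eq:good}
\|k\bar\pi_S-\one\|_\infty\lesssim\gamma,\qquad \Pi_S\Pi_S^\top\succeq\frac{|S|}{2k\kappa}I .
\end{equation}
From now on we condition on such a $\Pi$. The entries of $N$ are then independent and centered, with $|N_{utr}|\le1$ and variance at most $G_{utr}$.

By \eqref{eq:good}, each community has total weight at most $2n/k$ in each of $U,T,R$. So each column of $F$ sums to at most $2nb$ over $U$, and likewise over $T$. The row of $F$ for a user or tag has sum $kb$, entries at most $p$, and norm at most $q\sqrt k+\delta$. From \eqref{eq:mean} we get
\begin{gather}
\sum_{t,r}G_{utr},\ \ \sum_{u,r}G_{utr},\ \ \sum_{u,t}G_{utr}\ \le\ 4(nb)^2,\label{eq:deg}\\
\sum_uG_{utr},\ \ \sum_tG_{utr}\ \le\ 2nbp,\qquad \sum_rG_{utr}\le\frac{2n}k(q\sqrt k+\delta)^2 .\label{eq:fiber}
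\end{gather}
Both bounds in \eqref{eq:fiber} are at most $2nkb^2$.

Let $X,Z$ be fixed matrices with at most $e^\ell$ columns, let $x$ be a fixed vector, and let $\one_S$ be the indicator of a block. We claim that, at level $\ell$,
\begin{align}
\|N(X,\one_S,Z)\|&\lesssim nb\sqrt\ell\,\big(\|X\|\|Z\|_{2,\infty}+\|X\|_{2,\infty}\|Z\|\big),\label{eq:mat}\\
\|N(x,\one_S,Z)\|&\lesssim nb\sqrt\ell\,\|x\|\|Z\|_{2,\infty},\label{eq:vec}
\end{align}
and that the same holds with the modes permuted.

To see this, write the matrix in \eqref{eq:mat} as $\sum N_{utr}x_uz_r^\top$, where $x_u$ and $z_r$ are the rows of $X$ and $Z$. By \eqref{eq:deg},
\[
\Big\|\sum G_{utr}\|z_r\|^2x_ux_u^\top\Big\|\le4(nb)^2\|Z\|_{2,\infty}^2\|X\|^2,
\]
and the other variance term is symmetric. Each summand has norm at most $\|X\|_{2,\infty}\|Z\|_{2,\infty}$, and $\ell\le nb\sqrt\ell$ by \eqref{eq:scales}. So Proposition~\ref{prop:tropp}(a) gives \eqref{eq:mat}. For \eqref{eq:vec}, both variance terms are at most $\sum G_{utr}x_u^2\|z_r\|^2\le4(nb)^2\|x\|^2\|Z\|_{2,\infty}^2$.

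\subsection{Subspace Estimation: Proof of Lemma~\ref{lem:subspace}}

The bounds on $\mu_i$ follow from \eqref{eq:Z} and \eqref{eq:good}. The rank-one part of $Z_S$ in \eqref{eq:Z} has norm at most $\sqrt k\,\|\bar\pi_S-\one/k\|\lesssim\gamma$. By \eqref{eq:good} and \eqref{A1}, every block therefore satisfies
\[
\sigma_k(Z_S)\ge\frac1{2\sqrt\kappa},\qquad\|Z_S\|_{2,\infty}\lesssim\sqrt{k/n}.
\]
It follows that any orthonormal basis of the column space of $Z_S$ has rows of norm $O(\omega)$.

The first matrix in \eqref{eq:pairs} has mean $Z_{U_0}\Diag(\mu_{T_1})Z_R^\top$. This has rank $k$, and its $k$th singular value is at least $1/(8\kappa)$. By \eqref{eq:mat} with identity matrices, the noise has norm
\[
O\big(\|L_{U_0}\|\|L_R\|\sqrt{\log n}\big)=O\big(\lambda\sqrt{\log n}/\kappa\big).
\]
The other two matrices are treated in the same way. By Proposition~\ref{prop:wedin} and \eqref{A2}, the column space of $Z_i$ has an orthonormal basis $Q_i^\star$ with $\|\hQ_i-Q_i^\star\|\le1/4$.

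This basis is feasible in \eqref{eq:flat}. Hence $\|Q_i\|_{2,\infty}\lesssim\omega$ and $\|Q_i-Q_i^\star\|\le1/2$. Writing $A_i=(Q_i^\top Q_i^\star)(Q_i^{\star\top}Z_i)$ gives $\|A_i^{-1}\|\le4\sqrt\kappa$. Finally, multiplication by $I-(q/b)\one\one^\top/|S|$ does not increase the spectral norm and at most doubles the largest row norm. The bounds on $W_i=L_iQ_iA_i^{-\top}$ follow.\qed

\subsection{Concentration of Compressed Moments: Proof of Lemma~\ref{lem:noise}}

Given $\Pi$, the matrices $W_i$ are independent of the entries in $U_0\times T_0\times R$, so we may treat them as fixed. The entries of $a_1$ and $a_2$ are $O(1/(nb))$, and those of $a_3$ are $k/n\le\omega^2$.

\paragraph{Part (a): }By \eqref{eq:mat}, $\|E_{13}\|$ and $\|E_{23}\|$ are $O(\sqrt\tau\,\omega^3/\delta)=O(\epsilon_0)$. Likewise $\|E_{12}\|\lesssim kb\sqrt\tau\,\omega^3/\delta^2=\epsilon_0/\beta\le\nu$. Now apply \eqref{eq:vec} with $x=W_ie_j$. The entries of $\xi_1$ and $\xi_2$ are $O(\sqrt\tau\,(\omega/\delta)(k/n))$, and those of $\xi_3$ are $O(\sqrt\tau\,\omega/(nb))$. Both bounds are $O(\epsilon_0)$, since $1/(nb)\le\lambda$.

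\paragraph{Part (b): }The vector $g_1$ depends only on $\Pi$, and $\|g_1\|\lesssim\sqrt k\,\gamma$. The $j$th entry of $E_{13}g_1$ is $N(W_1e_j,a_2,W_3g_1)$. By \eqref{eq:fiber}, its variance is at most a constant times
\[
\frac{nbp}{(nb)^2}\cdot\frac{\omega^4}{\delta^2}\|g_1\|^2\le\frac p{kb}\cdot\frac{\omega^6}{\delta^2}\|g_1\|^2\le\Big(\frac1k+\beta\Big)\frac{\epsilon_0^2}\tau\|g_1\|^2 .
\]
Each summand is $O(\omega^4\|g_1\|/(\delta nb))$. By \eqref{eq:scales}, $\tau$ times this is $O(\beta\epsilon_0\|g_1\|)$. Bernstein's inequality bounds the entry by $O(\epsilon_0(k^{-1/2}+\sqrt\beta)\|g_1\|)$, which gives the claim. The case $i=2$ is symmetric.

\paragraph{Part (c): }Let $x_u,y_t,z_r$ be the rows of $\delta W_1,\delta W_2,W_3$. Then
\[
\delta^2\cE_{(3)}=\sum N_{utr}\,z_r(x_u\otimes y_t)^\top,\qquad\delta^2\Lambda=\sum N_{utr}\,z_r(x_u*y_t)^\top,
\]
and every summand has norm $O(\omega^6)$. By \eqref{eq:deg} and \eqref{eq:fiber}, the variance terms of the first sum are
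\begin{align*}
\Big\|\sum G_{utr}\|x_u\|^2\|y_t\|^2z_rz_r^\top\Big\|&\lesssim(nb)^2\omega^{10},\\
\Big\|\sum G_{utr}\|z_r\|^2\,(x_ux_u^\top)\otimes(y_ty_t^\top)\Big\|&\lesssim nkb^2\omega^8\le(nb)^2\omega^{10}.
\end{align*}
So $\|\cE_{(3)}\|\lesssim(\sqrt\tau\,nb\,\omega^5+\tau\omega^6)/\delta^2\lesssim nb\lambda\epsilon_0=\nu$. The same computation applies to the other two unfoldings.

For the second sum, put $f_i=\sum_uF_{ui}\,x_u*x_u$ and $f'_i=\sum_tF_{ti}\,y_t*y_t$. Then
\[
\|f_i\|\le q\Big\|\sum_ux_u*x_u\Big\|+\delta\sum_u\pi_u(i)\|x_u\|^2\lesssim q\sqrt k\,\omega^2+\delta\,\frac nk\,\omega^4=\omega^2(q\sqrt k+\kappa\delta),
\]
and the same bound holds for $f_i'$. For each $r$ we have $\sum_{u,t}G_{utr}\|x_u*y_t\|^2=\sum_i\pi_r(i)\langle f_i,f_i'\rangle$. Hence the first variance term is $O(\omega^6(q\sqrt k+\kappa\delta)^2)$. By \eqref{eq:fiber}, the second is at most a constant times
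\[
\omega^4\cdot\frac nk(q\sqrt k+\delta)^2\cdot\Big\|\Big(\sum_ux_ux_u^\top\Big)*\Big(\sum_ty_ty_t^\top\Big)\Big\|\lesssim\kappa\,\omega^6(q\sqrt k+\delta)^2 .
\]
Therefore $\|\Lambda\|\lesssim\big(\sqrt\tau\,\omega^3(q\sqrt{k\kappa}+\kappa\delta)+\tau\omega^6\big)/\delta^2=\epsilon+\epsilon_0^2\lesssim\epsilon$.\qed

\subsection{Perturbation at the Nodes: Proof of Lemma~\ref{lem:nodes}}

Given $\Pi$, the matrix $W_3$ depends only on entries in $U_1\times T_1\times R$. The sums defining $H_U$ and $H_T$ run over $U\times T_0\times R$ and $U_0\times T\times R$, which avoid those entries. Likewise $W_1$ is independent of the entries summed in $H_R$. The three cases have the same form, so we treat $H_R$.

By \eqref{eq:vec} with $x=e_r$, each column has norm $O(\sqrt{\log n}\,\omega^2/\delta)=O(\lambda\sqrt{\log n})$. Note that $\omega/\delta\le\lambda\sqrt{n/k}$. So \eqref{eq:mat} gives $\|H_R\|\lesssim\sqrt{\log n}\,\omega/\delta\le\sqrt{n/k}$.

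Row $j$ is $(b|T_0|)^{-1}\sum N_{utr}(W_1)_{uj}\,e_r$. By \eqref{eq:deg}, its expected squared norm is $O(\|W_1e_j\|^2)=O(\omega^2/\delta^2)$. Its covariance matrix is diagonal, with entries $O(\omega^4/\delta^2)$. Each summand has norm $O(\omega^2/(\delta nb))$. By Proposition~\ref{prop:kr} and \eqref{eq:scales}, the norm of the row is at most a constant times
\[
\frac\omega\delta\Big(1+\omega\sqrt{\log n}+\frac{\omega\log n}{nb}\Big)\lesssim\frac\omega\delta\le\lambda\sqrt{\frac nk}.
\]
This proves the lemma.\qed

\subsection{Block Means: Proof of Lemma~\ref{lem:means}}

Put $w_i=E_{i3}g_i+\xi_i$ for $i=1,2$. By Lemma~\ref{lem:noise}, $\|w_i\|_\infty\lesssim\epsilon_0(1+\sqrt{k\beta}\,\gamma)$ and $\|w_i\|\lesssim\sqrt k\,\epsilon_0$. Proposition~\ref{prop:moments} gives $d_1=A_1(D_2g_1-\xi_1)$, and so
\[
\hA^\top M_{13}^{-1}d_1=X^\top g_1-X^\top(D_2+E_{13})^{-1}w_1=X^\top g_1-(D_1+O(\epsilon))w_1 .
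\]
In the same way, $\hA^\top M_{23}^{-1}d_2=X^\top g_2-(D_2+O(\epsilon))w_2$. The difference $g_1-g_2=1/\mu_2-1/\mu_1$ has norm $O(\sqrt k\,\beta\gamma)$, and $D(g_1-g_2)=\mu_1-\mu_2$. Hence
\[
\|y-(\mu_1-\mu_2)\|_\infty\lesssim\zeta:=\epsilon_0(1+\sqrt{k\beta}\,\gamma)+\sqrt k\,\epsilon\,(\epsilon_0+\beta\gamma).
\]
Next, $z=\one+(D^{-1}+O(\epsilon))(\one-\mu_1*\mu_2-\xi_3)$, so $\|z-1/(\mu_1*\mu_2)\|_\infty\lesssim\zeta$ as well. Let $\chi=\beta\sqrt k$, and note that $1/\chi=k^{-1/2}+q\sqrt k/\delta$. We claim that $\zeta\lesssim\min(1,\chi)\,\eta$.

Suppose first that $\chi\le1$. The definition of $\epsilon$ gives $\epsilon_0\le\chi\epsilon$. Also $k\beta\gamma^2=\chi\sqrt k\,\gamma^2\le1$, $\sqrt k\,\epsilon_0=\chi\nu/\kappa\le\chi$, and $\sqrt k\,\beta\gamma\le\chi$. Thus $\zeta\le4\chi\epsilon\le4\chi\eta$.

Suppose next that $\chi>1$. Then $q\sqrt k/\delta<1$, so $\epsilon\le2\kappa\epsilon_0$. Using $\epsilon_0\le\sqrt\kappa\,\gamma\lambda$, $\lambda\le1$ and \eqref{A1},
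\[
\zeta\lesssim\epsilon_0\big(1+\kappa^{3/2}\sqrt k\,\gamma\big)\le\lambda\big(\sqrt\kappa\,\gamma+\kappa^2\sqrt k\,\gamma^2\big)\lesssim\eta .
\]

This proves the claim. In each coordinate, the map $(y,z)\mapsto(\hat\mu_1,\hat\mu_2)$ of \eqref{eq:mu} is Lipschitz on a fixed neighborhood of $(0,1)$. It sends $(\mu_1-\mu_2,\,1/(\mu_1*\mu_2))$ to $(\mu_1,\mu_2)$. For $C_0$ large, both the exact and the estimated arguments lie in that neighborhood, and the lemma follows.\qed

\subsection{Completing the Proof}

We have
\[
\hG(V_1,a_2,e_r)=A_1(D_2\pi_r+H_Re_r),\qquad\hG(e_u,a_2,V_3)=A_3\big(D_2(q\one+\delta\pi_u)+\delta H_Ue_u\big).
\]
Substituting these and $s_3=A_3\one$ in \eqref{eq:est} gives
\[
\hPi_R=K_R(\Pi_R+D_2^{-1}H_R),\qquad\hPi_U=K_U(\Pi_U+D_2^{-1}H_U)+c_U\one^\top,
\]
where
\begin{gather*}
K_R=(\hD_1\hD_2)^{-1}X^\top(D_2+E_{13})^{-1}D_2,\qquad K_U=\hD_1X^{-1}D_2,\\
c_U=\frac q\delta\big[(K_U-I)(\one-1/\mu_2)+1/\hat\mu_2-1/\mu_2\big].
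\end{gather*}
By Lemmas~\ref{lem:noise}, \ref{lem:tensor} and~\ref{lem:means}, both $K_R$ and $K_U$ are $I+O(\eta)$. Since $\|\one-1/\mu_2\|\lesssim\sqrt k\,\beta\gamma$, Lemma~\ref{lem:means} also gives
\[
\|c_U\|_\infty\lesssim\frac q\delta\,\beta\sqrt k\,\eta=\frac qb\cdot\frac\eta{\sqrt k}\le\frac\eta{\sqrt k}.
\]
Now write
\[
\hPi_U-\Pi_U=(K_U-I)(\Pi_U+D_2^{-1}H_U)+D_2^{-1}H_U+c_U\one^\top .
\]
The matrix $\Pi_U$ is nonnegative, with column sums $1$ and row sums at most $2n/k$, so $\|\Pi_U\|\le\sqrt{2n/k}$. By Lemma~\ref{lem:nodes}, each of the three terms has rows of norm $O(\eta\sqrt{n/k})$ and columns of norm $O(\eta+\lambda\sqrt{\log n})$. The same argument applies to $R$, with no third term, and to $T$ by symmetry. This proves \eqref{eq:row} and \eqref{eq:node}.\qed

\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Reduction to Sign Recovery}

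We use Assouad's method \citep[Chapter 2]{Tsy09}. In both constructions, $\Pi=\Pi(\Theta,\sigma)$ is determined by side information $\Theta$ and an independent uniform vector $\sigma\in\{\pm1\}^m$. Let $\mathbb P_{\Theta,\sigma}$ be the conditional law of $\hG$, and let $\psi^j_\sigma$ be the $j$th row of $\Pi_R(\Theta,\sigma)$. For a suitable $0<s\le1/(4k)$ we will check three properties.
\begin{itemize}
\item[(i)] If $\sigma,\sigma'$ differ in one coordinate, then $\E_\Theta\KL(\mathbb P_{\Theta,\sigma}\|\mathbb P_{\Theta,\sigma'})\le1/50$.
\item[(ii)] If $\sigma,\sigma'$ differ in at least $m/4$ coordinates, then $\|\psi^1_{\sigma'}-\psi^1_\sigma\|\ge s\sqrt n/12$.
\item[(iii)] For all $\sigma,\sigma'$ and all $j\ne1$, $\|\psi^1_{\sigma'}-\psi^j_\sigma\|\ge s\sqrt n/12$.
\end{itemize}
Given $\hPi$ and $\Theta$, let $\hat\sigma$ minimize the distance from $\psi^1_{\hat\sigma}$ to the set of rows of $\hPi_R$. By (i) and the inequalities of Pinsker and Jensen, neighboring laws have expected total variation distance at most $1/10$. Each coordinate of $\hat\sigma$ is therefore wrong with probability at least $0.45$. It follows that at least $m/4$ coordinates are wrong with probability at least $(0.45-0.25)/0.75>1/4$.

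Suppose that $\epsilon_\pi<s\sqrt n/24$. Then $\psi^1_{\hat\sigma}$ is within $\epsilon_\pi$ of a row of $\hPi_R$, and hence within $2\epsilon_\pi$ of some $\psi^j_\sigma$. If (ii) and (iii) hold, then $j=1$ and fewer than $m/4$ coordinates are wrong. So if (ii) and (iii) hold with probability at least $0.95$, then
\begin{equation}\label{eq:assouad}
\epsilon_\pi\ge s\sqrt n/24\quad\text{with probability at least }1/5 .
\end{equation}
To check (i), we use that the divergence between Bernoulli laws with means $x$ and $x'\le p^2\le0.81$ is $O((x-x')^2/x')$, with $0/0=0$. Below, $c_0$ is a small absolute constant.

\subsection{Perturbing Individual Nodes: Part (a)}

Let $s=c_0\min\{\sqrt k/(n\delta),1/k\}$. With probability $1/2$, let $\pi$ be a uniform basis vector. Otherwise let $\pi=\one/k\pm s(e_1-e_2)$ with a uniform sign. Then $\E[\pi]=\one/k$ and $\E[\pi\pi^\top]\succeq I/(2k)$, so $\kappa\le2$.

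Condition on which resources are pure and on their communities. With probability at least $0.95$, there are $m\ge n/4$ mixed resources and at least $n/(4k)$ resources with $\pi_r=e_1$. On this event, let $\sigma$ be the signs of the mixed resources and let $\Theta=(\Pi_U,\Pi_T)$. Each sign changes one entry of $\psi^1_\sigma$ by $2s$, which gives (ii). The resources with $\pi_r=e_1$ give (iii).

Flipping the sign of $r$ changes $G_{utr}$ by $\pm2sh_{ut}$, where $h_{ut}=F_{u1}F_{t1}-F_{u2}F_{t2}$, and affects no other resource. Put
\[
\alpha=\sum_{j\le2}\big(\pi_u(j)+\pi_t(j)\big),\qquad\alpha'=\sum_{j\le2}\pi_u(j)\pi_t(j).
\]
Then $|h_{ut}|\le q\delta\alpha+\delta^2\alpha'$. All entries of $\pi_r$ are at least $1/(2k)$, so $G_{utr}\ge\max\{q^2,\delta^2\alpha'/(2k)\}$ for either sign. Since $\alpha\le2$, $\E\alpha=4/k$ and $\E\alpha'=2/k^2$,
\[
\E\frac{h_{ut}^2}{G_{utr}}\le\E\big[2\delta^2\alpha^2+4k\delta^2\alpha'\big]\le\frac{24\delta^2}k .
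\]
Summing over $(u,t)$, the expected divergence is $O(s^2n^2\delta^2/k)=O(c_0^2)$. This gives (i), and \eqref{eq:assouad} proves part (a).\qed

\subsection{Rotating All Nodes: Part (b)}

We may assume $q>0$. Let
\[
s=c_0\min\Big\{\frac{qk^{3/2}}{n^{3/2}\delta^2},\frac1k\Big\},\qquad m=\Big\lfloor\frac{k-1}2\Big\rfloor\ge\frac k4,\qquad\phi=s\sqrt{2m}\le\frac14 .
\]
The vectors
\[
w=\frac{e_1-\one/k}{\sqrt{1-1/k}},\qquad v_\sigma=\frac1{\sqrt{2m}}\sum_{l=1}^m\sigma_l(e_{2l}-e_{2l+1})
\]
are orthonormal and orthogonal to $\one$. Let $\Omega_\sigma$ be the rotation by the angle $\phi$ in their plane:
\[
\Omega_\sigma=I+\sin\phi\,(v_\sigma w^\top-wv_\sigma^\top)+(\cos\phi-1)(ww^\top+v_\sigma v_\sigma^\top).
\]
It fixes $\one$, and its diagonal entries are at least $\cos\phi\ge0.9$. Since $|w_iw_j|\le1/k$ for $i\ne j$, its other entries have absolute value at most $2s+s^2\le1/k$.

Give each node an independent uniform label in $[k]$, and let $\Theta$ be the collection of labels. For a node with label $j$, put $\pi^0=\one/(2k)+e_j/2$ and $\pi=\Omega_\sigma\pi^0$. By the bounds on the entries of $\Omega_\sigma$, this is a probability vector. For each fixed $\sigma$, the memberships are i.i.d.\ with
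\[
\E[\pi]=\frac{\one}{k},\qquad\E[\pi\pi^\top]=\E[\pi^0\pi^{0\top}]=\frac I{4k}+\frac{3\,\one\one^\top}{4k^2},
\]
so $\kappa=4$.

With probability at least $0.95$, every label occurs on at least $n/(2k)$ resources. Flipping $\sigma_l$ changes $\pi_r(1)$ by $w_1\sin\phi/\sqrt{2m}\ge s/2$ for each resource with label $2l$, and this entry depends on no other sign. So the distance in (ii) is at least $(s/2)\sqrt{(k/16)(n/(2k))}\ge s\sqrt n/12$. On resources with label $1$, the entries of $\psi^1_{\sigma'}$ exceed those of $\psi^j_\sigma$ by at least $(0.9-1/3)/2>1/4$. This gives (iii).

For (i), let $\sigma,\sigma'$ be neighbors. Then $\|\Omega_\sigma-\Omega_{\sigma'}\|_F\le3\phi\|v_\sigma-v_{\sigma'}\|\le9s$. The inner products in \eqref{eq:mean} do not depend on $\sigma$. Hence $G_{utr}$ changes by $\delta^2\cT(\pi^0_u,\pi^0_t,\pi^0_r)$, where
\[
\cT=\cI(\Omega_\sigma,\Omega_\sigma,\Omega_\sigma)-\cI(\Omega_{\sigma'},\Omega_{\sigma'},\Omega_{\sigma'}).
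\]
If two of $X,Y,Z$ are orthogonal, then $\|\cI(X,Y,Z)\|_F$ equals the Frobenius norm of the third. Changing one argument at a time therefore gives $\|\cT\|_F\le27s$. The three vectors $\pi^0_u,\pi^0_t,\pi^0_r$ are independent, and their second moment matrices have norm $1/k$. So
\[
\E\,\cT(\pi^0_u,\pi^0_t,\pi^0_r)^2\le k^{-3}\|\cT\|_F^2 .
\]
Since $G_{utr}\ge q^2$, the expected divergence is $O(n^3\delta^4s^2/(k^3q^2))=O(c_0^2)$. This gives (i). Now \eqref{eq:assouad} holds for uniform $\sigma$, and hence for some fixed $\sigma$. This proves part (b).\qed

\section{Standard Concentration and Perturbation Bounds}\label{app:standard}

\begin{proposition}[{\citealp[Theorems 1.6, 1.5 and 1.1]{Tro12}}]\label{prop:tropp}
Let $Y_i$ be finitely many independent random $m_1\times m_2$ matrices, and put $v=\max\{\|\sum_i\E Y_iY_i^\top\|,\|\sum_i\E Y_i^\top Y_i\|\}$.
\begin{itemize}
\item[(a)] (Bernstein) If $\E Y_i=0$ and $\|Y_i\|\le B$, then
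\[
\mathbb P\Big[\Big\|\sum_iY_i\Big\|\ge x\Big]\le(m_1+m_2)\exp\Big(\frac{-x^2/2}{v+Bx/3}\Big).
\]
In particular, if $\log(m_1+m_2)\lesssim\ell$ and $K$ is a constant, then $\|\sum_iY_i\|\lesssim\sqrt{v\ell}+B\ell$ with probability at least $1-e^{-K\ell}$.
\item[(b)] (Gaussian series) If each $Y_i$ is a standard Gaussian variable times a fixed matrix, then $\mathbb P[\|\sum_iY_i\|\ge x]\le(m_1+m_2)e^{-x^2/(2v)}$.
\item[(c)] (Chernoff) If $0\preceq Y_i\preceq I$ and $\sum_i\E Y_i\succeq xI$, then $\sum_iY_i\succeq(x/2)I$ with probability at least $1-m_1e^{-x/8}$.
\end{itemize}
\end{proposition}

The next bound is Talagrand's inequality for summands that need not be identically distributed, applied to the linear functionals of norm one.

\begin{proposition}[{\citealp[Theorem 1.1]{KR05}}]\label{prop:kr}
Let $Y_i$ be finitely many independent centered random vectors with $\|Y_i\|\le B$, and put $v=\|\sum_i\E Y_iY_i^\top\|$. With probability at least $1-e^{-x}$,
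\[
\Big\|\sum_iY_i\Big\|\lesssim\E\Big\|\sum_iY_i\Big\|+\sqrt{vx}+Bx .
\]
\end{proposition}

\begin{proposition}[\citealp{Wed72}]\label{prop:wedin}
Suppose that $g=\sigma_j(M)-\sigma_{j+1}(M)>0$ and $\|E\|\le g/4$. Let $\hQ$ contain the top $j$ left singular vectors of $M+E$. Then the top-$j$ left singular subspace of $M$ has an orthonormal basis $Q$ with $\|\hQ-Q\|\lesssim\|E\|/g$.
\end{proposition}

\end{document}
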